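# Parsimonious Model Averaging Over All Subsets of Gaussian Predictors: A Stronger Signal Needs a Larger Penalty

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Parsimonious model averaging discards irrelevant predictors when the candidates are nested, include the true model, and are penalized by a diverging factor. Nesting is imposed to save computation. We ask what happens if all subsets can be afforded. For independent Gaussian predictors and a sparse model with nonzero coefficients of comparable size, we find the sharp penalty threshold for parsimony, and it increases with the strength of the signal. With $k$ relevant and $p$ irrelevant predictors, it is asymptotic to $2\{1+(1-R^2)^{-1/2}\}\log p$ when $k\ll\log p$, and to $2\sigma^{-1}\|\beta\|_1(\pi^{-1}\log p)^{1/2}$ when $k\gg\log p$. For a fixed true model, polynomial $p$ and a penalty proportional to $\log p$, we also determine the exact exponent of the prediction loss. If $p$ grows like $n^\gamma$ with $\gamma>1$, a strong enough signal makes the average inconsistent, whatever the constant in the penalty. Finally, for general designs and candidate sets containing the true model, we show under normal errors and a separation condition that inflating the response in the criterion puts weight exactly one on the true model, with a penalty that does not depend on the signal.

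**KEYWORDS:** Mallows model averaging; Nonnested models; Oracle property; Parsimony; Phase transition; Q-aggregation.

## 1. Introduction

Least squares model averaging chooses weights by minimizing a residual sum of squares plus a multiple $\phi_n$ of the average model size. Mallows model averaging takes $\phi_n=2$ (Hansen 2007; Wan, Zhang, and Zou 2010). Zhang et al. (2020) let $\phi_n$ diverge and called the result parsimonious model averaging (PMA). They showed that it gives zero weight to overfitted models and has an oracle property. Their candidates are nested because there are too many subsets to enumerate. They allow the overfitted models to be nonnested among themselves, and leave general candidate sets open.

The nested case has since been studied closely; see Chen, Klusowski, and Tan (2023), Fang, Yuan, and Tian (2023), and Xu and Zhang (2024). For nonnested candidates, Fang and Liu (2020) studied the limit of the weights, and Peng (2026) proved that Mallows weights attain the minimax rate of convex aggregation. Cui and Yang (2026) quantified the oracle gain from nonnested averaging and attained the all-subset benchmark of a fitting subsample under orthogonal designs. The closest work is Peng (2025), who averages all subsets of an exactly orthogonal basis with a dimension-adaptive penalty and relates the result to thresholding. To our knowledge, none of this work determines when an all-subset average is parsimonious without exact orthogonality.

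One might expect independent predictors to behave like orthogonal ones, and a stronger signal to make the true model easier to find. Both expectations are wrong. Our results concern four points.

(a) (*Sharp threshold*) For independent Gaussian predictors, comparable nonzero coefficients and a true dimension that may diverge slowly, we find the critical $\phi_n$ for parsimony. For a fixed true model it exceeds the orthogonal value $4\log p$ by a factor that is unbounded as $R^2\to1$. It can be polynomial in $n$ when the true dimension diverges.

(b) (*Prediction loss*) For the same design, a fixed true model, polynomial $p$ and $\phi_n$ proportional to $\log p$, we obtain the exact exponent of the loss. The loss can be of order $n$ even though selecting a single model by the same criterion finds the true model.

(c) (*Asymptotic distribution*) In that setting, parsimony, asymptotic normality and consistency of prediction have three different thresholds. In particular, the total weight on correct models can tend to one while root-$n$ consistency fails.

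(d) (*General candidate sets*) Least squares over a convex hull can be suboptimal for competing with the best single candidate (Lecué and Mendelson 2009). Q-aggregation is a known remedy for prediction (Rigollet 2012; Dai, Rigollet, and Zhang 2012; Dai et al. 2014; Bellec 2018). For least squares fits it amounts to inflating the response. Under normal errors and a separation condition, we show that it also restores the oracle property for general designs and candidate sets. A sufficiently small inflation retains the asymptotic optimality of PMA.

Section 2 states the results, Section 3 evaluates them in examples, and Section 4 discusses their limits. The Appendix contains the proofs.

## 2. Estimation and Main Results

Let
$$
y=\mu+\epsilon,\qquad \mu=X\beta, \tag{1}
$$
where $X$ is an $n\times p_n$ matrix with columns $x_m$. The *true* model is $A=\{m:\beta_m\ne0\}$. It has $k\ge1$ members, and the other $p=p_n-k$ predictors are *irrelevant*. Both $k$ and $\beta$ may depend on $n$. Limits are taken as $n\to\infty$.

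### 2.1. Candidate Models and Optimality Conditions

In Sections 2.1–2.3 the candidates are all $S\subseteq\{1,\dots,p_n\}$ with $|S|\le n$, including the empty model. Let $P_S$ be the projection on the columns of $X_S$, and let $\hat\beta_S$ be the least squares estimator under $S$, padded with zeros. For $w$ in the probability simplex $\mathcal W$ on the candidates, put $\hat\beta(w)=\sum_Sw_S\hat\beta_S$ and $\hat\mu(w)=X\hat\beta(w)$. The PMA weight $\hat w$ minimizes
$$
\mathcal S_n(w)=\|y-\hat\mu(w)\|^2+\phi_n\hat\sigma^2\sum_Sw_S|S| \tag{2}
$$
over $\mathcal W$. If the minimizer is not unique, our statements hold for every minimizer.

A model is *active* if it has positive weight. Write $\hat A=\{m:\hat\beta(\hat w)_m\ne0\}$. The average is *parsimonious* if $\hat A\subseteq A$. Its prediction loss is $L_n(\hat w)$, where $L_n(w)=\|\hat\mu(w)-\mu\|^2$. We denote by $\hat b$ the least squares estimator of $\beta_A$ under the true model.

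**Lemma 1.** Let $\lambda=\phi_n\hat\sigma^2/2$. Given $w\in\mathcal W$, put $r=y-\hat\mu(w)$ and
$$
F(S)=r^{\mathrm T}P_Sy-\lambda|S|. \tag{3}
$$
For any candidate set, $w$ minimizes (2) if and only if every active model maximizes $F$. All minimizers have the same $r$.

### 2.2. The Threshold for Parsimony

Define
$$
R^2=\frac{\|\beta\|^2}{\|\beta\|^2+\sigma^2},\qquad \rho=(1-R^2)^{-1/2},\qquad \kappa=1+\rho .
$$

**Condition (C.1).** The entries of $X$ are independent standard normal variables, and $p\to\infty$. The errors are independent of $X$ and are iid from a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$. Also, $\hat\sigma^2\to\sigma^2$ in probability.

**Condition (C.2).** The ratio $\max_{j\in A}|\beta_j|/\min_{j\in A}|\beta_j|$ is bounded, $R^2$ is bounded away from zero, and $\rho^2k(k+\log p)^2=o(n)$.

The estimator $\hat\sigma^2$ may depend on the data in any way, and $p$ may far exceed $n$. For polynomial $p$, Condition (C.2) allows $k=o(n^{1/3})$ when $R^2$ is fixed, and $k=o(n^{1/4})$ when the nonzero coefficients are of constant order.

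Let $Z_m$ and $G_{mj}$ be independent standard normal variables, write $x_+=\max(x,0)$, and define
$$
\phi_n^*=2E\max_{1\le m\le p}|Z_m|\Big\{|Z_m|+\sigma^{-1}\sum_{j\in A}|\beta_j|(G_{mj})_+\Big\}. \tag{4}
$$

**Lemma 2.** Let $u_n=2\kappa\log p$ and $v_n=2\sigma^{-1}\|\beta\|_1(\pi^{-1}\log p)^{1/2}$. Under Conditions (C.1) and (C.2),
$$
\{1+o(1)\}\max(u_n,v_n)\le\phi_n^*\le\{1+o(1)\}(u_n+v_n).
$$
In particular, $\phi_n^*\sim u_n$ if $k=o(\log p)$, and $\phi_n^*\sim v_n$ if $\log p=o(k)$.

**Theorem 1 (Sharp threshold).** Assume Conditions (C.1) and (C.2), and fix $\eta\in(0,1)$.

(i) If $\phi_n\ge(1+\eta)\phi_n^*$, then with probability tending to one all active models are subsets of $A$, so that $\Pr(\hat A\subseteq A)\to1$. If also $k\phi_n=o(\rho n^{1/2})$, then $\Pr(\hat A=A)\to1$ and, for nonrandom unit vectors $\alpha$,
$$
\alpha^{\mathrm T}(X_A^{\mathrm T}X_A)^{1/2}\{\hat\beta(\hat w)_A-\beta_A\}\xrightarrow{d}N(0,\sigma^2). \tag{5}
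$$

(ii) If $\eta\le\phi_n\le(1-\eta)\phi_n^*$, then $\Pr(\hat A\subseteq A)\to0$.

The form of (4) has a simple explanation. PMA shrinks by placing small weights on underfitted models. Their lack of fit enters (2) only quadratically in those weights, and at the optimum over subsets of $A$, all these subsets have nearly the same score (3). Now add an irrelevant $x_m$ to a model that omits $J\subseteq A$, and take $\sigma=1$. The standardized inner product of $x_m$ with the averaged residual is about $Z_m$. Its standardized coefficient also picks up the omitted signal and is about $Z_m+\sum_{j\in J}\beta_jG_{mj}$. The predictor enters if the product exceeds $\lambda$ for some $J$.

*Remark 1 (Orthogonal and independent predictors).* If $X^{\mathrm T}X=nI$, criterion (2) separates over predictors and multiplies the $m$th least squares coefficient by $\{1-n\lambda/(x_m^{\mathrm T}y)^2\}_+$. This is the garrote of Breiman (1995); see also Peng (2025). Under normal errors its threshold is $4\log p$ for every signal. Since $\kappa>2$, Theorem 1 gives a larger threshold even when $n^{-1}X^{\mathrm T}X-I$ tends to zero in operator norm.

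*Remark 2 (Small models suffice).* The proof of Theorem 1 applies to any subfamily of the candidates that contains all models with at most one irrelevant predictor. Limiting the model size to $k+1$ therefore does not lower the threshold.

### 2.3. Loss and Bias Below the Threshold

A failure of parsimony could be harmless if the extra coefficients were negligible. We next determine its cost.

**Condition (C.3).** The number $k$ and the vector $\beta_A$ are fixed. Moreover, $\log p/\log n\to\gamma$ and $\phi_n/\log p\to\theta$, where $\gamma,\theta\in(0,\infty)$.

Condition (C.3) implies Condition (C.2). Put
$$
D=\gamma\Big(1-\frac{\theta}{2\kappa}\Big),\qquad D_0=\gamma\Big(1-\frac\theta4\Big). \tag{6}
$$
Then $D_0<D$, and $D$ increases from $D_0$ to $\gamma$ as $R^2$ increases from zero to one. The threshold of Theorem 1 is $D=0$. We write $Y_n=n^{t+o_p(1)}$ if $\log Y_n/\log n\to t$ in probability.

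**Theorem 2 (Prediction loss).** Under Conditions (C.1) and (C.3),
$$
1+L_n(\hat w)=n^{\min\{1,\ \max(0,\ D_0,\ 2D-1)\}+o_p(1)}. \tag{7}
$$
If $D>1$, there is a constant $c>0$ such that $\Pr\{L_n(\hat w)\ge cn\}\to1$.

The exponent $D_0$ comes from ordinary overfitting and does not involve the signal. The exponent $2D-1$ comes from bias in the relevant coefficients, as the next result shows. Let $\hat s$ be the largest number of irrelevant predictors in an active model. Let $\hat a$ be the total weight on models that omit a relevant predictor.

**Theorem 3 (Model size and bias).** Under Conditions (C.1) and (C.3), if $0<D<1$, then
$$
\hat s=n^{D+o_p(1)},\qquad \hat a=n^{D-1+o_p(1)},\qquad \|\hat\beta(\hat w)_A-\hat b\|=n^{D-1+o_p(1)}. \tag{8}
$$
Consequently, (5) holds if $0<D<1/2$, whereas $n^{1/2}\|\hat\beta(\hat w)_A-\beta_A\|\to\infty$ in probability if $1/2<D<1$.

*Remark 3 (Selection and nested averaging).* Under Conditions (C.1) and (C.3), the following hold with probability tending to one for every $R^2\in(0,1)$.

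- If $\theta>2$, minimizing (2) over the vertices of $\mathcal W$ selects $A$. The constant is the familiar one of Foster and George (1994).
- If $\theta>4$, PMA over any nested sequence containing $A$, even a data-dependent one, is parsimonious.

Section A.5 gives the short proofs. Nesting thus has a statistical role in addition to its computational one.

### 2.4. Extension to General Designs and Candidate Sets

For $0<\nu_n\le1/2$, let $\tilde w$ minimize
$$
\|(1+\nu_n)y-\hat\mu(w)\|^2+\phi_n\hat\sigma^2\sum_Sw_S|S|. \tag{9}
$$
Because $y^{\mathrm T}(y-P_Sy)=\|y-P_Sy\|^2$, criterion (9) equals
$$
\mathcal S_n(w)+2\nu_n\sum_Sw_S\|y-P_Sy\|^2+\nu_n^2\|y\|^2 .
$$
It is therefore a Q-aggregation criterion, with $\nu_n=1/2$ giving the usual equal mixture. It charges each model for lack of fit linearly in its weight. In this subsection $X$ is nonstochastic, and the candidates form any family of subsets with full column rank.

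**Condition (C.4).** The errors are iid $N(0,\sigma^2)$, $\hat\sigma^2\to\sigma^2$ in probability, and $p_n\to\infty$. For every fixed $K$,
$$
\frac{\nu_n}{\phi_n}\min\left\{\frac{\|(I-P_S)\mu\|^2}{|A\setminus S|}:\ A\not\subseteq S,\ |S\setminus A|\le K|A\setminus S|\right\}\to\infty .
$$

For fixed $\nu_n$ and $\phi_n$ of order $\log p_n$, this asks that the squared bias per omitted predictor dominate $\log p_n$. Scaling up the signal only makes it easier to satisfy.

**Theorem 4 (Exact oracle weights).** Assume model (1) and Condition (C.4). Suppose that, for a fixed $\eta>0$,
$$
\phi_n\ge(1+\eta)\frac{(1+2\nu_n)^2}{\nu_n}\log p_n .
$$
Then, with probability tending to one, $\tilde w_A=1$ simultaneously for all candidate families that contain $A$.

The family may thus be chosen from the data. With $\nu_n=1/2$, the factor $\phi_n=8(1+\eta)\log p_n$ suffices. The average then equals the least squares estimator under the true model.

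For the misspecified scenario, let $\mu$ be arbitrary and the family nonrandom. Let $d_n$ be the rank of all predictors used by the candidates, and let $\xi_n=\inf_{w\in\mathcal W}EL_n(w)$. The following is a direct adaptation of the loss statement in Theorem 3 of Zhang et al. (2020).

**Theorem 5 (Asymptotic optimality).** Suppose the errors are independent with mean zero and variance $\sigma^2$, and $\hat\sigma^2=O_p(1)$. If $(1+\phi_n)d_n+\nu_n^2\|\mu\|^2=o(\xi_n)$, then $L_n(\tilde w)/\inf_{w\in\mathcal W}L_n(w)\to1$ in probability.

*Remark 4 (One tuning for both scenarios).* Take $\nu_n\to0$ and $\phi_n=2\nu_n^{-1}\log p_n$. Theorem 4 applies under Condition (C.4). Theorem 5 applies, for example, if $\xi_n$ and $\|\mu\|^2$ are of order $n$ and $d_n\log p_n=o(n\nu_n)$.

## 3. Examples

The values below are computed from the theorems under Condition (C.1). They are not simulation results.

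*Example 1 (The BIC factor).* Let $\beta_A$ be fixed, $p=n^{\gamma+o(1)}$ and $\phi_n=\log n$. All-subset PMA is parsimonious with probability tending to one if $\gamma<1/(2\kappa)$, and with probability tending to zero if $\gamma>1/(2\kappa)$. At $R^2=0.9$ the critical exponent is about $0.12$.

*Example 2 (A diverging true model).* Let $k$ be of order $n^{1/5}$, $p$ of order $n^{1/2}$, and the nonzero coefficients of constant order. These are the orders in the first simulation of Zhang et al. (2020), here with independent predictors. Then $\phi_n^*$ is of order $n^{1/5}(\log n)^{1/2}$, so no positive power of $\log n$ yields parsimony.

*Example 3 (Increasing the signal).* Let $\beta_A$ be fixed, $p=n^2$ and $\phi_n=5\log p$. Then $D_0<0$ and $D=2-5/\kappa$. Table 1 shows the four regimes. In every row, selection by the same criterion finds the true model.

**Table 1.** Limiting behavior of all-subset PMA in Example 3.

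| Range of $R^2$ | Parsimonious | Normal limit (5) | $1+L_n(\hat w)$ |
|---|---|---|---|
| $(0,\ 5/9)$ | Yes | Yes | $O_p(1)$ |
| $(5/9,\ 40/49)$ | No | Yes | $n^{o_p(1)}$ |
| $(40/49,\ 15/16)$ | No | No | $n^{3-10/\kappa+o_p(1)}$ |
| $(15/16,\ 1)$ | No | Not determined here | Of order $n$ |

## 4. Discussions

Over all subsets of independent Gaussian predictors, the penalty that PMA needs is set by the signal as well as by the noise. The cause is the presence of models that both omit relevant predictors and include irrelevant ones. A nested sequence through the true model has no such members, and criterion (9) removes their advantage.

Theorems 1–3 are first-order results for independent Gaussian predictors. We have not treated correlated predictors, the window $\phi_n\sim\phi_n^*$, or true dimensions beyond Condition (C.2). When $D\ge1$ we have determined the in-sample loss but not the coefficient error. We do not claim that the constant in Theorem 4 is the smallest possible.

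## Appendix

By rescaling and changing signs of columns, we take $\sigma=1$ and $\beta_j>0$ for $j\in A$. The letters $c,C$ denote positive constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. Random inequalities are asserted on events whose probability tends to one, uniformly over models and minimizers.

Write $\ell=\log p$ and $\lambda^*=\phi_n^*/2$. For a model $S$, put
$$
T=S\cap A,\qquad J=A\setminus S,\qquad N=S\setminus A,\qquad s=|N|,\qquad Q_S=P_S-P_T .
$$
Let $e=(I-P_A)y$, let $V$ be the span of $X_A$ and $e$, and define
$$
g(S)=e^{\mathrm T}P_Sy=e^{\mathrm T}Q_Sy .
$$
For a given weight vector put $\Delta=P_Ay-\hat\mu(w)$, so that $r=e+\Delta$. Then
$$
F(S)-F(T)=g(S)-\lambda s+\Delta^{\mathrm T}Q_Sy. \tag{A.1}
$$
Under Conditions (C.1) and (C.2), $\|P_A\epsilon\|^2=O_p(k)$, while $\|e\|^2/n$ and $\|y\|^2/(n\rho^2)$ tend to one in probability.

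We use three standard Gaussian facts.

- If $G$ is a standard normal vector and $f$ is locally Lipschitz, then $\operatorname{var}f(G)\le E\|\nabla f(G)\|^2$.
- If $f$ is $B$-Lipschitz, then $E\exp[t\{f(G)-Ef(G)\}]\le\exp(t^2B^2/2)$.
- For $d\le n$, all singular values of an $n\times d$ standard normal matrix are within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2\exp(-t^2/2)$.

See Boucheron, Lugosi, and Massart (2013) for the first two, and Davidson and Szarek (2001) for the third.

### A.1. Proofs of Lemmas 1 and 2

Criterion (2) is convex and $\partial\mathcal S_n/\partial w_S=-2F(S)$. The first assertion of Lemma 1 is the first-order condition on a simplex. If two minimizers had different fitted values, their midpoint would have a smaller criterion. This proves Lemma 1.

For Lemma 2, put $Y_m=\sum_j\beta_j(G_{mj})_+$ and $M=\max_m|Z_m|(|Z_m|+Y_m)$, so that $\lambda^*=EM$. Recall that $EY_m=\|\beta\|_1/\sqrt{2\pi}$, $E\max_m|Z_m|\sim\sqrt{2\ell}$ and $E\max_mZ_m^2\sim2\ell$. Evaluating at the index that maximizes $|Z_m|$ gives $\lambda^*\ge\{1+o(1)\}v_n/2$.

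The variable $M$ has the same distribution as
$$
M'=\max_m\max_{J\subseteq A}Z_m\Big(Z_m+\sum_{j\in J}\beta_jG_{mj}\Big).
$$
Diagonalizing the quadratic form for $J=A$ gives
$$
Z_m\Big(Z_m+\sum_{j\in A}\beta_jG_{mj}\Big)=\frac\kappa2(Z_m')^2-\frac{\rho-1}2(Z_m'')^2, \tag{A.2}
$$
with $Z_m',Z_m''$ independent standard normal variables. Evaluating at the index that maximizes $|Z_m'|$ gives $\lambda^*\ge\{1+o(1)\}\kappa\ell$.

For the upper bound, fix $\eta\in(0,1)$ and let $t=(1-\eta)/\kappa$. Since $\|\beta\|^2=\kappa(\rho-1)$, we have $2t+t^2\|\beta\|^2\le1-\eta$. The variable $Y_m$ is a $\|\beta\|$-Lipschitz function of $(G_{mj})_j$, so
$$
E\exp[t\{Z_m^2+|Z_m|(Y_m-EY_m)\}]\le E\exp\{(t+t^2\|\beta\|^2/2)Z_m^2\}\le\eta^{-1/2}.
$$
Jensen's inequality now yields
$$
\lambda^*\le\frac{\kappa(\ell+\log\eta^{-1/2})}{1-\eta}+EY_1\,E\max_m|Z_m| .
$$
As $\eta$ is arbitrary, the upper bound follows. Condition (C.2) gives $\|\beta\|_1\asymp\rho\sqrt k$, hence $v_n/u_n\asymp(k/\ell)^{1/2}$. This proves Lemma 2. ∎

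The squared gradient of $M$ is at most $C\rho^2\max_m(Z_m^2+\sum_jG_{mj}^2)$. Hence $\operatorname{var}M\le C\rho^2(k+\ell)$, and we also obtain
$$
\lambda^*\asymp\rho\{\ell(k+\ell)\}^{1/2},\qquad M'/\lambda^*\to1\ \text{in probability}. \tag{A.3}
$$

### A.2. Two Auxiliary Lemmas

For $m\notin A$ and $T\subseteq A$, define
$$
z_m=n^{-1/2}x_m^{\mathrm T}e,\qquad h_{mT}=n^{-1/2}x_m^{\mathrm T}(I-P_T)y,\qquad \Gamma_S=n^{-1}X_N^{\mathrm T}(I-P_T)X_N .
$$
Let $U=X_A(X_A^{\mathrm T}X_A)^{-1/2}$. From now on take $Z_m=x_m^{\mathrm T}e/\|e\|$ and $(G_{mj})_j=U^{\mathrm T}x_m$ for $m\notin A$. Given $(X_A,\epsilon)$ with $e\ne0$, these are independent standard normal variables.

Let $\delta_s=C_0\{(k+s\ell)/n\}^{1/2}$ for a large absolute constant $C_0$. Condition (C.2) gives $k\delta_1\to0$. Put $\kappa_S=2$ if $S\supseteq A$, and $\kappa_S=\kappa$ otherwise.

**Lemma A.1.** Assume Conditions (C.1) and (C.2), and fix $\eta>0$. For all candidates with $s\ge1$ and all $v\in V$,
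$$
\|Q_Sv\|^2\le C(k+s\ell)\|v\|^2/n, \tag{A.4}
$$
$$
g(S)\le(1+\eta)\kappa_S\{s\log(p/s)+\eta s\ell+k\}. \tag{A.5}
$$
If also $\delta_s\le1/2$, then
$$
\|n^{-1}X_{A\cup N}^{\mathrm T}X_{A\cup N}-I\|\le\delta_s,\qquad \|\Gamma_S-I\|\le\delta_s, \tag{A.6}
$$
$$
\Big|g(S)-\sum_{m\in N}z_mh_{mT}\Big|\le C\delta_ss\lambda^*. \tag{A.7}
$$
Finally, $\max_mz_m^2\le C\ell$ and
$$
\max_{m,T}\Big|z_mh_{mT}-Z_m\Big(Z_m+\sum_{j\in A\setminus T}\beta_jG_{mj}\Big)\Big|=o_p(\lambda^*). \tag{A.8}
$$

*Proof.* Condition on $(X_A,\epsilon)$. Then $Q_S$ projects on a uniformly distributed $s$-dimensional subspace of the orthogonal complement of $X_T$, which has dimension $n'=n-|T|$. For a unit vector $v$ in that complement, the product of $\|Q_Sv\|^2$ and an independent $\chi^2_{n'}$ variable is $\chi^2_s$. Jensen's inequality gives $E\exp(tn'\|Q_Sv\|^2)\le(1-2t)^{-s/2}$ for $0<t<1/2$. Thus, for any unit vector $v$ and any $\zeta>0$,
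$$
\Pr\{n'\|Q_Sv\|^2\ge2(1+\zeta)x\}\le(1+1/\zeta)^{s/2}\exp(-x). \tag{A.9}
$$
There are at most $2^k(3p/s)^s$ models with a given $s$. Apply (A.9) with $\zeta=1$ and $x=5k+3s\ell$ to a $1/2$-net of the unit sphere of $V$ having at most $5^{k+1}$ points. A union bound proves (A.4).

Next put $f=(I-P_T)y$, and let $v$ be the unit vector along $e/\|e\|+f/\|f\|$. Since $e^{\mathrm T}f=\|e\|^2$, polarization gives
$$
g(S)=e^{\mathrm T}Q_Sf\le\tfrac12(\|e\|^2+\|e\|\,\|f\|)\|Q_Sv\|^2\le\tfrac12\{1+o_p(1)\}\kappa_S\,n\|Q_Sv\|^2 .
$$
Here we used $\|f\|\le\|y\|$, and $f=e$ when $T=A$. Apply (A.9) with $\zeta=\eta/2$ and $x=s\log(p/s)+\eta s\ell+k$. The failure probabilities sum to at most $\sum_{s\ge1}(Cp^{-\eta})^s\to0$. This proves (A.5).

The singular value bound with $t=2\sqrt{s\ell}$ and a union bound over $N$ give the first part of (A.6). The second follows because the eigenvalues of a principal submatrix, and of its Schur complements, lie between the extreme eigenvalues of a positive definite matrix.

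Normal and chi-square tail bounds give $\max_mz_m^2\le C\ell$ and $\max_{m\notin A}\|P_Vx_m\|^2\le C(k+\ell)$, where $P_V$ projects on $V$. Hence $|h_{mT}|\le C\rho(k+\ell)^{1/2}$. Since $g(S)=z_N^{\mathrm T}\Gamma_S^{-1}(h_{mT})_{m\in N}$, (A.3) and (A.6) give (A.7).

Lastly, $(I-P_T)y=e+(I-P_T)X_J\hat b_J$. By (A.6),
$$
\|P_TX_J\|\le C\delta_1\sqrt n,\qquad \|n^{-1/2}X_A-U\|\le\delta_1,\qquad \|\hat b-\beta_A\|=O_p(\delta_1).
$$
Thus $n^{-1/2}(I-P_T)y$ differs from $n^{-1/2}e+U_J\beta_J$ by a vector in $V$ of norm $O_p(\rho\delta_1)$, uniformly in $T$. Take the inner product with $x_m$ and multiply by $z_m=Z_m\|e\|/\sqrt n$. With (A.3), this gives (A.8). ∎

The second lemma shows that all subsets of $A$ have nearly the same score.

**Lemma A.2.** Assume Conditions (C.1) and (C.2), $\phi_n>0$ and $k^2\phi_n=o(n\rho^2)$. Let $w$ minimize (2) among weights supported on subsets of $A$. Then $A$ is active, and
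$$
\max_{T\subseteq A}|F(T)-F(A)|\le Ck\delta_1\lambda,\qquad \|\Delta\|\le \frac{Ck\lambda}{\rho\sqrt n}.
$$

*Proof.* Put $\tilde X=\sqrt nX_A(X_A^{\mathrm T}X_A)^{-1}$ and $\Omega=\tilde X^{\mathrm T}\tilde X$, so that $\|\Omega-I\|\le2\delta_1$. The matrix $P_A-P_{A\setminus J}$ projects on the columns of $\tilde X_J$. Let $t=\tilde X^{\mathrm T}y=\sqrt n\hat b$ and $\tau=\rho\sqrt{n/k}$. Since $\|t-\sqrt n\beta_A\|=O_p(\sqrt k)=o_p(\tau)$, all $t_j\asymp\tau$.

Let $a_j$ be the total weight on models omitting $j$, and let $a^*=\max_ja_j$. Put
$$
d=\tilde X^{\mathrm T}r=\tilde X^{\mathrm T}\Delta=\sum_{J\ne\emptyset}w_{A\setminus J}\,\Omega_{AJ}\Omega_{JJ}^{-1}t_J .
$$
The $j$th entry of $\Omega_{AJ}\Omega_{JJ}^{-1}t_J$ is $t_j$ if $j\in J$, and is $O(\delta_1\tau|J|)$ otherwise. As $\sum_Jw_{A\setminus J}|J|\le ka^*$, we get $d_j=a_jt_j+O(k\delta_1\tau a^*)$. With $f_j=d_jt_j-\lambda$, it follows that
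$$
f_j=a_jt_j^2-\lambda+O(k\delta_1\tau^2a^*), \tag{A.10}
$$
$$
F(A)-F(A\setminus J)=d_J^{\mathrm T}\Omega_{JJ}^{-1}t_J-\lambda|J|=\sum_{j\in J}f_j+O(\delta_1\tau^2a^*|J|). \tag{A.11}
$$

Suppose $a_j=a^*>0$. Some active model omits $j$, and by Lemma 1 adding $j$ to it cannot increase $F$. So $f_j\le Ck\delta_1\tau^2a^*$ by (A.11), and (A.10) gives $a^*\le C\lambda/\tau^2$. This bound is trivial if $a^*=0$. Hence $1-w_A\le ka^*\to0$, and $A$ is active. Also $\|\Delta\|\le C\|d\|\le C\sqrt k\lambda/\tau$, as claimed.

The inequality $F(A)\ge F(A\setminus\{j\})$ now gives $f_j\ge-C_1\delta_1\lambda$ for every $j$ and a constant $C_1$. By (A.10), all $a_j\asymp\lambda/\tau^2$. The left side of (A.11) vanishes for active models, so averaging it under $w$ gives
$$
\sum_ja_j(f_j+C_1\delta_1\lambda)\le C\delta_1\lambda\sum_ja_j .
$$
The summands on the left are nonnegative and the $a_j$ are comparable. Therefore $\sum_j|f_j|\le Ck\delta_1\lambda$, and (A.11) completes the proof. ∎

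### A.3. Proof of Theorem 1

We solve the problem on subsets of $A$ and then check the remaining optimality conditions, as in the primal–dual argument of Wainwright (2009) for the lasso.

We first show that
$$
\max_{S:\,s\ge1}\frac{g(S)}s=\{1+o_p(1)\}\lambda^*,\qquad \max_{S:\,s=1}g(S)=\{1+o_p(1)\}\lambda^*. \tag{A.12}
$$
By (A.3) and (A.8), $\max_{m,T}z_mh_{mT}=\{1+o_p(1)\}\lambda^*$. For $s\ell\le\{n(k+\ell)\}^{1/2}$ we have $\delta_s\to0$ uniformly. In this range, which includes $s=1$, (A.7) proves (A.12). For larger $s$ we have $k=o(s\ell)$. Then (A.5), whose $\eta$ is arbitrary, gives $g(S)/s\le\{1+o_p(1)\}\kappa\ell$. This is at most $\{1+o_p(1)\}\lambda^*$ by Lemma 2.

Now let $w$ minimize (2), either over all candidates or over subsets of $A$, and suppose $\hat\mu(w)$ lies in the span of $X_A$. Comparison with the single model $A$ gives $\|\Delta\|^2\le2\lambda k$. Since $\Delta,y\in V$, (A.4) and Condition (C.2) give
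$$
|\Delta^{\mathrm T}Q_Sy|\le C(k+s\ell)\rho(\lambda k/n)^{1/2}=o(1)\,s\sqrt\lambda .
$$
In both parts of the theorem $\lambda$ is bounded away from zero. So (A.1) becomes
$$
F(S)-F(T)=g(S)-\{1+o(1)\}\lambda s. \tag{A.13}
$$

*Part (i).* Take a minimizer over subsets of $A$. By (A.12) and (A.13), $F(S)<F(T)$ whenever $s\ge1$. Lemma 1 shows that this weight vector is a global minimizer, and that no global minimizer has an active model with $s\ge1$.

If $k\phi_n=o(\rho\sqrt n)$, Lemma A.2 applies and gives $\|X_A\{\hat\beta(\hat w)_A-\hat b\}\|=\|\Delta\|=o_p(1)$. Since $\sqrt n\hat b_j\asymp\tau\to\infty$ for all $j\in A$, we have $\hat A=A$. The left side of (5) is $(U\alpha)^{\mathrm T}\epsilon+o_p(1)$. The vector $U\alpha$ is uniform on the unit sphere and independent of $\epsilon$, and $\|\epsilon\|^2/n\to1$ in probability. This proves (5).

*Part (ii).* Suppose a global minimizer has $\hat A\subseteq A$. Then (A.13) applies. Every active model with $s\ge1$ has $F(S)\ge F(T)$, hence $g(S)>0$. On the other hand, $g(S)=0$ when $s=0$, and
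$$
\sum_S\hat w_Sg(S)=e^{\mathrm T}\hat\mu(\hat w)=0 .
$$
So all active models are subsets of $A$.

Since $\phi_n\le C\rho(k+\ell)$, Lemma A.2 applies. Thus $A$ is active and $F(T)=F(A)+o(\lambda)$ for all $T\subseteq A$. Choose $S$ attaining the second maximum in (A.12). By (A.13),
$$
F(S)-F(A)\ge\{1+o_p(1)\}\lambda^*-\{1+o(1)\}\lambda>0 .
$$
This contradicts Lemma 1. ∎

### A.4. Proofs of Theorems 2 and 3

Here $\lambda=\{\theta/2+o_p(1)\}\ell$ and $\lambda\asymp\lambda^*\asymp\log n$. Fix a sufficiently small $\eta>0$. The constants $c,C$ may depend on $\eta$, but those implied by $O(\eta)$ in exponents do not. Since $|L_n(\hat w)^{1/2}-\|\Delta\||\le\|P_A\epsilon\|=O_p(1)$, it suffices to prove Theorem 2 with $\|\Delta\|^2$ in place of the loss.

Half the reduction in (2) achieved by $w$, relative to the single model $A$, is
$$
\mathcal I(w)=\sum_Sw_S\{g(S)-\lambda s+\lambda|J|\}-\tfrac12\|\Delta\|^2. \tag{A.14}
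$$
The weight $\hat w$ maximizes $\mathcal I$, and $\sum_Sw_Sg(S)=-e^{\mathrm T}\Delta$.

*Step 1: Bounds on $g$.* By (A.4),
$$
\|Q_Sy\|^2\le C\lambda s,\qquad |g(S)|\le C\lambda s. \tag{A.15}
$$
Let $D_S=D_0$ if $S\supseteq A$, and $D_S=D$ otherwise. For $s\ge1$, (A.5) gives
$$
g(S)-(1-\eta)\lambda s\le\kappa_S\,s\log\{n^{D_S+O(\eta)}/s\}.
$$
Use $s\log(x/s)\le x$. There are then $H_0=n^{(D_0)_++O(\eta)}$ and $H=n^{D_++O(\eta)}$, with $\lambda k\le H_0\le H$, such that
$$
g(S)-(1-\eta)\lambda s\le\begin{cases}H_0,&S\supseteq A,\\ H,&\text{otherwise.}\end{cases} \tag{A.16}
$$

Suppose $D>0$. In (A.2), the event $\{\kappa(Z_m')^2\ge(1+2\eta)\theta\ell,\ |Z_m''|\le1\}$ has probability $p^{-(1+2\eta)\theta/(2\kappa)+o(1)}$. The number of such indices is binomial with diverging mean. By (A.8), at least $n^{D-O(\eta)}$ indices therefore satisfy $z_mh_{m\emptyset}\ge(1+\eta)\lambda$. Let $S^*$ consist of
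$$
s^*=\lfloor\min\{n^{D-O(\eta)},\ cn/\ell\}\rfloor
$$
of them. For small enough $c$, (A.7) gives
$$
g(S^*)\ge(1+\eta/2)\lambda s^*. \tag{A.17}
$$
If $0<D_0<1$, the same argument with $z_mh_{mA}=z_m^2$ gives a model $S_0^*\supseteq A$ with $s_0^*=n^{D_0-O(\eta)}$ irrelevant predictors and
$$
g(S_0^*)\ge(1+\eta/2)\lambda s_0^*. \tag{A.18}
$$

*Step 2: The case $D\ge1$.* Put weight $u$ on $S^*$ and $1-u$ on $A$. By (A.17), this gives $\mathcal I\ge u\eta\lambda s^*/2-Cu^2n$. Taking $u=c\lambda s^*/n$ with $c$ small, we obtain at $\hat w$
$$
c(\lambda s^*)^2/n\le\mathcal I(\hat w)\le\|e\|\,\|\Delta\|+\lambda k .
$$
If $D>1$, then $\lambda s^*\asymp n$ and $\|\Delta\|^2\ge cn$. If $D=1$, then $\|\Delta\|^2\ge n^{1-O(\eta)}$. As $\|\Delta\|\le2\|y\|$ always, Theorem 2 holds for $D\ge1$.

*Step 3: The upper bound when $D<1$.* From now on $\Delta$ and $F$ are evaluated at $\hat w$. Write
$$
\Delta=\Delta_1-\Delta_2,\qquad \Delta_1=\sum_S\hat w_S(P_A-P_T)y,\qquad \Delta_2=\sum_S\hat w_SQ_Sy,
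$$
and put $\Psi=\|\Delta\|^2+\lambda\sum_S\hat w_Ss$.

For $T\ne A$ we have $\|(P_A-P_T)y\|^2\asymp n$. Hence $y^{\mathrm T}\Delta_1\ge c\hat an$, and $\|\Delta_1\|\asymp\hat a\sqrt n$. By (A.15) and convexity, $\|\Delta_2\|^2\le C\Psi$. Thus $\hat a\le C(\Psi/n)^{1/2}$.

From $\mathcal I(\hat w)\ge0$ and (A.16), we get $\Psi\le C(H_0+\hat aH)$. Combining the last two bounds gives
$$
\Psi\le C(H_0+H^2/n)\le n^{\max(0,\,D_0,\,2D-1)+O(\eta)}. \tag{A.19}
$$
This is the upper bound in (7), and it proves (7) when $D\le0$.

Assume henceforth that $0<D<1$. Then $\max(0,D_0,2D-1)<D$. For small $\eta$, both $\Psi$ and $H_0$ are therefore smaller than $n^D$ by a fixed power of $n$.

*Step 4: The weights and model sizes.* By (A.1), (A.15) and the inequality $C\|\Delta\|\sqrt{\lambda s}\le\eta\lambda s/4+C\Psi$,
$$
|F(S)-F(T)-g(S)+\lambda s|\le\eta\lambda s/4+C\Psi. \tag{A.20}
$$
Active models have $F(S)\ge F(T)$. So (A.16), (A.19) and (A.20) give $\lambda\hat s\le CH$.

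Since $\hat a\le C(\Psi/n)^{1/2}\to0$, some active model contains $A$. Applying (A.16) and (A.20) to it gives $\max_SF(S)\le F(A)+H_0+C\Psi$. On the other hand, $F(\emptyset)=0$, so (A.17) and (A.20) give $F(S^*)\ge\eta\lambda s^*/4-C\Psi$. Therefore
$$
\Delta^{\mathrm T}P_Ay\ge F(A)\ge n^{D-O(\eta)}. \tag{A.21}
$$
In the sum $\Delta^{\mathrm T}P_Ay=\sum_S\hat w_Sy^{\mathrm T}(P_A-P_S)P_Ay$, the terms with $S\supseteq A$ vanish, and each other term is at most $Cn\hat w_S$. Hence $n\hat a\ge n^{D-O(\eta)}$.

For the reverse bound, each active $S$ has $F(S)\ge F(A)$. By (A.15) and (A.20),
$$
\Delta^{\mathrm T}(P_A-P_T)y\le\lambda k+F(S)-F(T)\le C(\lambda+\lambda\hat s+\Psi).
$$
Multiply by $\hat w_S$ and sum over $S\not\supseteq A$ to get $\Delta^{\mathrm T}\Delta_1\le C\hat a(\lambda+\lambda\hat s+\Psi)$. Since $\Delta_1\in V$, (A.4) gives $|\Delta_1^{\mathrm T}Q_Sy|\le C\hat a\lambda s$, and so $|\Delta_1^{\mathrm T}\Delta_2|\le C\hat a\Psi$. Now $\|\Delta_1\|^2=\Delta^{\mathrm T}\Delta_1+\Delta_2^{\mathrm T}\Delta_1$ and $\|\Delta_1\|^2\asymp\hat a^2n$. We conclude that
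$$
n^{D-O(\eta)}\le n\hat a\le C(\lambda+\lambda\hat s+\Psi)\le n^{D+O(\eta)} .
$$
The terms $\lambda$ and $\Psi$ are negligible here. This proves the first two assertions of (8).

*Step 5: The relevant coefficients.* For active models, $\delta_s\to0$ uniformly. By (A.6) and (A.15), $\|(\hat\beta_S)_N\|\le C(\lambda s/n)^{1/2}$. The partitioned regression formula gives
$$
\|(\hat\beta_S-\hat\beta_T)_A\|=\|(X_T^{\mathrm T}X_T)^{-1}X_T^{\mathrm T}X_N(\hat\beta_S)_N\|\le C\delta_s(\lambda s/n)^{1/2}\le C\lambda s/n .
$$
Thus $\hat\beta(\hat w)_A$ is within $C\Psi/n=o(\hat a)$ of $b'=\sum_S\hat w_S(\hat\beta_T)_A$. Since $X_A(\hat b-b')=\Delta_1$, we have $\|\hat b-b'\|\asymp\hat a$. This proves the last assertion of (8). The rest of Theorem 3 follows because $\hat b$ satisfies (5), as shown in Section A.3.

*Step 6: The lower bound in (7).* Inequality (A.21) gives $\|\Delta\|^2\ge n^{2D-1-O(\eta)}$. It remains to treat the case $D_0>\max(0,2D-1)$.

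Put a small constant weight on $S_0^*$ and the rest on $A$. By (A.14), (A.15) and (A.18),
$$
\mathcal I(\hat w)\ge n^{D_0-O(\eta)}. \tag{A.22}
$$
Let $B=\{m\notin A:z_m^2>(1-\eta)\lambda\}$ and $v=n^{-1/2}(I-P_A)X_Bz_B$. The normal tail bound and Markov's inequality give $|B|\le n^{D_0+O(\eta)}$. Hence $\|v\|^2\le C\|z_B\|^2\le n^{D_0+O(\eta)}$.

For every active model, $|B\cup N|\le n^{D+O(\eta)}$. So (A.6) holds for $A\cup B\cup N$ with bound $\delta=n^{-(1-D)/3}$. If the model contains $A$, then
$$
v^{\mathrm T}Q_Sy=z_B^{\mathrm T}\{n^{-1}X_B^{\mathrm T}(I-P_A)X_N\}\Gamma_S^{-1}z_N\ge\|z_{B\cap N}\|^2-C\delta(\|z_B\|^2+\lambda s).
$$
Also, (A.7) gives $g(S)\le\|z_{B\cap N}\|^2+(1-\eta+C\delta)\lambda s$. Together these yield
$$
g(S)-\lambda s\le v^{\mathrm T}Q_Sy+C\delta\|z_B\|^2 .
$$
For an active model not containing $A$, both $g(S)-\lambda s+\lambda|J|$ and $|v^{\mathrm T}Q_Sy|$ are at most $n^{D+O(\eta)}$. Since $v^{\mathrm T}\Delta_1=0$, we have $\sum_S\hat w_Sv^{\mathrm T}Q_Sy=-v^{\mathrm T}\Delta$. Substituting in (A.14) gives
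$$
\mathcal I(\hat w)\le\|v\|\,\|\Delta\|+n^{D_0-(1-D)/3+O(\eta)}+n^{2D-1+O(\eta)} .
$$
For small $\eta$ the last two terms are negligible relative to (A.22). Hence $\|\Delta\|^2\ge n^{D_0-O(\eta)}$. Letting $\eta\downarrow0$ completes the proof. ∎

### A.5. Proof of the Claims in Remark 3

By (A.5), $\|(P_{A\cup N}-P_A)y\|^2\le\{2+o_p(1)\}s\ell$ uniformly in $N$. The bound is trivial when $s>n-k$. The criterion at the vertex $S$ therefore exceeds that at $A$ by at least $\{\theta-2+o_p(1)\}s\ell-2\lambda|J|$. For $\theta>2$ this is positive if $S\supsetneq A$, or if $s$ exceeds a large constant. For the remaining $S\ne A$, (A.15) shows that the excess is at least $cn-C\ell>0$. This proves the first claim.

For the second, minimize (2) over the members of the nested sequence that are contained in $A$. Every other member strictly contains $A$, so $Q_S\Delta=0$ and $F(S)-F(A)=g(S)-\lambda s$. This is negative when $\theta>4$. Lemma 1 finishes the proof. ∎

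### A.6. Proof of Theorem 4

Write $\nu=\nu_n$, $K_\nu=(1+2\nu)^2/\nu$ and $\ell_n=\log p_n$. Lemma 1 holds for (9) with $r=(1+\nu)y-\hat\mu(w)$. At the vertex $A$ we have $r=e+\nu y$. It therefore suffices to show that
$$
(e+\nu y)^{\mathrm T}(P_S-P_A)y<\lambda(s-|J|)\qquad\text{for all }S\ne A. \tag{A.23}
$$

Let $\Pi=P_{A\cup S}$, $u=\|(\Pi-P_A)y\|$ and $b=\|(\Pi-P_S)y\|$. Then
$$
e^{\mathrm T}P_Sy=u^2-(\Pi e)^{\mathrm T}(\Pi-P_S)y\le u^2+ub,\qquad y^{\mathrm T}(P_S-P_A)y=u^2-b^2 .
$$
For any $\zeta\in(0,1)$, the left side of (A.23) is thus at most
$$
(1+\nu)u^2+ub-\nu b^2\le\frac{K_\nu u^2}{4(1-\zeta)}-\zeta\nu b^2 .
$$

The variables $u^2$ and $\|(\Pi-P_S)\epsilon\|^2$ are chi-square with at most $s$ and $|J|$ degrees of freedom, and $u$ depends on $S$ only through $N$. Chi-square variables satisfy the tail bound in (A.9). Union bounds therefore give, for all $S$,
$$
u^2\le2(1+\zeta)s\ell_n,\qquad \|(\Pi-P_S)\epsilon\|^2\le8(s+|J|)\ell_n .
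$$
Also $\lambda\ge(1+\eta/2)K_\nu\ell_n/2$. Fix $\zeta$ so small that $1+\zeta\le(1-\zeta)^2(1+\eta/2)$. The left side of (A.23) is then at most $(1-\zeta)\lambda s-\zeta\nu b^2$. It remains to check that
$$
\zeta\lambda s+\zeta\nu b^2>\lambda|J| .
$$
This is immediate if $s>|J|/\zeta$. Otherwise $J\ne\emptyset$, and $b\ge\|(I-P_S)\mu\|-C(|J|\ell_n)^{1/2}$. Since $\lambda/\nu\ge\ell_n$, Condition (C.4) with $K=1/\zeta$ gives $\nu b^2/(\lambda|J|)\to\infty$ uniformly. This proves (A.23). ∎

### A.7. Proof of Theorem 5

Let $\Pi$ project on the span of all predictors used by the candidates, and put $v=\Pi\{\nu_n\mu+(1+\nu_n)\epsilon\}$. Then $\|v\|^2+\lambda d_n=o_p(\xi_n)$. For any $w$, the definition of $\tilde w$ gives
$$
L_n(\tilde w)\le L_n(w)+2\|v\|\{L_n(\tilde w)^{1/2}+L_n(w)^{1/2}\}+2\lambda d_n .
$$
Hence $L_n(\tilde w)^{1/2}\le\inf_wL_n(w)^{1/2}+o_p(\xi_n^{1/2})$.

Let $B(w)=\|\mu-\sum_Sw_SP_S\mu\|$. For every $w$,
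$$
|L_n(w)^{1/2}-B(w)|\le\|\Pi\epsilon\|=o_p(\xi_n^{1/2}),\qquad 0\le EL_n(w)-B(w)^2\le d_n .
$$
Therefore $\inf_wL_n(w)/\xi_n\to1$ in probability, and the result follows. ∎
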